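# Almost linear algorithms for the product and expansion of Jack polynomials and their application to series of matrix argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ be the number of partitions of $k$ into at most $m$ parts. We show that, for every $\beta>0$, a product of two Jack expansions of total degree $k$ in $m$ variables can be expanded in Jack polynomials with $N^{1+o(1)}$ arithmetic operations, uniformly in $k$ and $m$. The same bound holds for all changes of basis among the Jack, monomial, elementary and power-sum polynomials. We also evaluate all Jack polynomials up to a given degree at an $m\times m$ matrix with $O(m^3)$ operations per polynomial. The algorithms are applied to hypergeometric functions of matrix argument, the characters of the symmetric group and the sphericity test.

## 1. Introduction

Many exact distributions of multivariate analysis are series in zonal polynomials, as shown by James [8]. The Jack polynomials $C^\beta_\kappa$ include the real, complex and quaternion cases as $\beta=1,2,4$. The distributions obtained by Khatri and Pillai [9] for MANOVA and by Sugiyama [19] for the sphericity test also involve the coefficients in

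$$
C^\beta_\kappa(X)\,C^\beta_\tau(X)=\sum_\delta g^\delta_{\kappa,\tau}\,C^\beta_\delta(X). \tag{1}
$$

Hashiguchi et al. [7] and Dumitriu et al. [5] used triangular recurrences to expand one polynomial at a time. Shimizu and Hashiguchi [18] computed (1) by passing to elementary symmetric functions, multiplying there, and converting back. If $\delta$ ranges over $N$ partitions, this conversion uses a triangular matrix with about $N^2/2$ entries. For numerical evaluation, Koev and Edelman [11] gave an algorithm whose cost bound is also quadratic in the number of partitions. That number grows exponentially in $\sqrt k$ when the degree $k$ and the dimension grow together.

Faster methods are known in special cases. In two variables the Jack polynomials are Gegenbauer polynomials, to which the fast transforms of Driscoll et al. [4] and Bostan et al. [1] apply. Seifert [17] studied fast transforms for multivariate Chebyshev polynomials, which correspond to $\beta=0$. For $\beta=2$ and a fixed number of variables, the determinant formula reduces (1) to polynomial multiplication. Also for $\beta=2$, Chan et al. [3] evaluated all Schur polynomials in $m$ variables with $O(m^2)$ operations each. We know of no earlier almost linear transform for general $\beta$ in three or more variables, nor for Schur polynomials in an unrestricted number of variables.

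In this paper, we give algorithms for the product (1) and for the change of basis, in both directions, that use

$$
N\exp\bigl\{O\bigl(\sqrt{\log N\log\log N}\bigr)\bigr\}=N^{1+o(1)} \tag{2}
$$

operations. The constant is independent of $\beta$, the degree and the dimension. The exponent one cannot be lowered, because the output has $N$ entries.

In Section 2, we treat products and evaluation. We start from an operator form of the binomial inversion formulas for (1), due to Molev and Sagan [14] for $\beta=2$ and to Sahi [16] in general. In Section 3, we factor the change of basis through a chain of intermediate bases. Each step inverts a Pieri formula, as in Lassalle and Schlosser [12], but the coefficients of the inverse are never formed. In Section 4, we extend the method of [1, 4] to several variables by using the recursion of Knop and Sahi [10]. The bound (2) and its applications are derived in Section 5.

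## 2. Algorithms for product and evaluation of Jack polynomials

Let $\theta=\beta/2$, and let $x_1,\dots,x_m$ be the eigenvalues of $X$. All partitions have at most $m$ parts and are added as vectors. We write $|\lambda|$ for the size of $\lambda$, $\lambda'_r$ for the length of its $r$th column, and $\ell(\lambda)=\lambda'_1$. The unit vectors are $\varepsilon_i$, and $(1^s)=\varepsilon_1+\dots+\varepsilon_s$. Let $\mathcal P^k_m$ be the set of partitions of $k$, and put

$$
N=|\mathcal P^k_m|,\qquad \bar N=\sum_{d=0}^k|\mathcal P^d_m|.
$$

Adding boxes to the first row shows that $|\mathcal P^d_m|\le N$ for $d\le k$. Hence $\bar N\le(k+1)N$.

Let $e_s$ be the elementary symmetric functions, with $e_0=1$, and let $p_s=\operatorname{tr}X^s$. We consider four bases of the homogeneous symmetric polynomials of degree $k$, each indexed by $\kappa\in\mathcal P^k_m$. They are the Jack polynomials $C^\beta_\kappa$, the monomial symmetric functions $M_\kappa$, and

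$$
\mathcal E_\kappa=\prod_{s=1}^m e_s^{\kappa_s-\kappa_{s+1}},\qquad
\mathcal T_\kappa=\prod_{s=1}^m p_s^{\kappa_s-\kappa_{s+1}},\qquad \kappa_{m+1}=0 .
$$

We assume $2\le m\le k$. The case $m=1$ is trivial, and the transition and product coefficients in degree at most $k$ do not depend on $m$ once $m\ge k$.

An *operation* is an addition, subtraction, multiplication or division of scalars. Every constant used by an algorithm is computed from $\theta$, and this work is included in the count. All implied constants are absolute.

It is convenient to use the monic Jack polynomials $P_\kappa=M_\kappa+\cdots$. By [15, Section 5], $C^\beta_\kappa=|\kappa|!\,P_\kappa/H(\kappa)$, where the hook product $H(\kappa)$ can be written with rising factorials as

$$
H(\kappa)=\prod_{1\le i\le j\le m}\frac{(1+\theta(j-i))_{\kappa_i-\kappa_{j+1}}}{(1+\theta(j-i))_{\kappa_i-\kappa_j}}. \tag{3}
$$

After $O(mk)$ operations to tabulate the rising factorials, each $H(\kappa)$ costs $O(m^2)$. Thus the choice of normalization does not affect our bounds.

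We write $[P_\lambda]f$ for the coefficient of $P_\lambda$ in $f$, and $U$ for multiplication by $e_1$. Put $y_i=y_i(\lambda)=\lambda_i+\theta(m-i)$. We use three known facts.

**(F1) Pieri rule** [13, Chapter VI, Sections 6 and 10]. The product $e_sP_\mu$ is a linear combination of the $P_\nu$ with $\nu-\mu\in\{0,1\}^m$, and the coefficient of $P_{\mu+(1^s)}$ is one. For $s=1$,

$$
UP_\lambda=\sum_i\psi_i(\lambda)P_{\lambda+\varepsilon_i},\qquad
\psi_i(\lambda)=\prod_{j<i}\frac{(y_j-y_i-\theta)(y_j-y_i-1+\theta)}{(y_j-y_i)(y_j-y_i-1)}, \tag{4}
$$

where the sum is over those $i$ for which $\lambda+\varepsilon_i$ is a partition. For these $i$ the denominators are positive.

**(F2) Sekiguchi operators** [15, (1.1)]. There are differential operators $D_1,\dots,D_m$, whose coefficients are rational functions, such that

$$
D_s=e_s(x_1\partial_1,\dots,x_m\partial_m)+\text{terms of order less than }s,
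\qquad D_sP_\lambda=e_s(y(\lambda))P_\lambda .
$$

**(F3) Shifted Jack polynomials** [15, (2.2), (2.3), (5.5)]. There is a polynomial $P^*_\mu(\lambda)$, symmetric in $y_1,\dots,y_m$, whose homogeneous part of highest degree is $P_\mu$. It vanishes at partitions with $|\lambda|<|\mu|$, and otherwise

$$
P^*_\mu(\lambda)=\frac{H(\lambda)}{j!}\,[P_\lambda]\,U^jP_\mu,\qquad j=|\lambda|-|\mu|. \tag{5}
$$

For $\theta=0$ we set $P_\lambda=M_\lambda$. Then (F1) and (F2) are immediate, with $D_s=e_s(x_1\partial_1,\dots,x_m\partial_m)$ and with $\psi_i(\lambda)$ replaced by the multiplicity of the part $\lambda_i+1$ in $\lambda+\varepsilon_i$. Lemmas 1–3 use only (F1) and (F2), so they also hold for $\theta=0$.

In this section and the next, we first tabulate $\psi_i(\lambda)$, $e_s(y(\lambda))$ and $H(\lambda)$ for $|\lambda|\le k$. This takes $O(m^2\bar N)$ operations.

**Lemma 1.** *Let $\varphi(\lambda)$ be a symmetric polynomial in $y_1,\dots,y_m$ of degree at most $t$, whose homogeneous part of degree $t$ is $g$. Define the diagonal operator $\Delta$ by $\Delta P_\lambda=\varphi(\lambda)P_\lambda$. Then, for every symmetric polynomial $f$,*

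$$
gf=\frac1{t!}\sum_{j=0}^t(-1)^{t-j}\binom tj\,U^{t-j}\Delta U^jf. \tag{6}
$$

*Proof.* Write $\varphi$ as a polynomial in the $e_s(y)$, and write $g=\sum_{|a|=t}g_ax^a$. By (F2), $\Delta$ is a differential operator of order at most $t$ whose part of order $t$ is $\sum g_ax^a\partial^a$.

The map $D\mapsto DU-UD$ lowers the order by one and sends $\partial^a$ to $\sum_ia_i\partial^{a-\varepsilon_i}$. Its $t$th iterate therefore annihilates the terms of order less than $t$, and sends $\partial^a$ to $t!$ when $|a|=t$. Thus it sends $\Delta$ to multiplication by $t!\,g$. Expanding the iterated commutator gives (6). ∎

**Algorithm 1.**
Input: Jack expansions of $f$ and $g$, homogeneous of degrees $k-t$ and $t$.
Output: the Jack expansion of $fg$.

1. Compute $U^jg$ for $0\le j\le k-t$ by (4). Set $\varphi(\lambda)=H(\lambda)[P_\lambda]U^jg/j!$ for $|\lambda|=t+j$, and $\varphi(\lambda)=0$ for $|\lambda|<t$.
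2. Compute $U^jf$ for $0\le j\le t$.
3. Set $z_{-1}=0$ and $z_j=Uz_{j-1}+(-1)^{t-j}\binom tj\Delta U^jf$ for $0\le j\le t$. Return $z_t/t!$.

**Theorem 1.** *Algorithm 1 returns $fg$ and uses $O(m^2\bar N)$ operations.*

*Proof.* If $g=\sum c_\mu P_\mu$, then Step 1 tabulates $\varphi=\sum c_\mu P^*_\mu$ by (5). This polynomial satisfies the hypothesis of Lemma 1, and Step 3 is Horner's rule for (6). In each of the three steps, $U$ is applied at most once in each degree. It costs $O(m|\mathcal P^d_m|)$ operations in degree $d$. Adding the cost of the tables gives the bound. ∎

**Example 1.** Let $\beta=1$, $m=2$, $f=P_{(2,1)}$ and $g=P_{(2)}$. Then

$$
Uf=P_{(3,1)}+\tfrac43P_{(2,2)},\qquad U^2f=P_{(4,1)}+\tfrac{12}5P_{(3,2)} .
$$

At $(2,1),(3,1),(2,2),(4,1),(3,2)$, the values of $\varphi$ are $\frac83,\frac{22}3,\frac{16}3,14,\frac{32}3$. Step 3 gives $fg=P_{(4,1)}+\frac{16}{15}P_{(3,2)}$. By (3), this is

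$$
C^1_{(2,1)}C^1_{(2)}=\tfrac{27}{50}C^1_{(4,1)}+\tfrac{28}{75}C^1_{(3,2)},
$$

in agreement with [18, Example 2].

The remaining algorithms of Sections 2 and 3 depend on restricting (6) to small sets of partitions. We call a set $\mathcal S$ of partitions *convex* if $\mu\subseteq\lambda\subseteq\nu$ and $\mu,\nu\in\mathcal S$ imply $\lambda\in\mathcal S$.

**Lemma 2.** *Let $\mathcal S$ be a convex set of partitions of size at most $k$, and fix $d$ and $s$. Consider the matrix with entries $[P_\nu]e_sP_\mu$, where $\mu,\nu\in\mathcal S$, $|\mu|=d-s$ and $|\nu|=d$. Given the tables, this matrix and its transpose can each be applied to a vector in $O(m|\mathcal S|)$ operations.*

*Proof.* Use (6) with $\varphi=e_s(y)$. The coefficient of $P_\nu$ in $U^{s-j}\Delta U^jP_\mu$ involves only partitions between $\mu$ and $\nu$. It is therefore unchanged when $U$ and $\Delta$ are replaced by their submatrices on $\mathcal S$. Steps 2 and 3 of Algorithm 1 then visit each element of $\mathcal S$ once each, at a cost of $O(m)$ per visit. Up to the sign $(-1)^s$, the transpose of (6) is the same expression with $U^\top$ in place of $U$, and it is evaluated in the same way. ∎

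The *type* of a nonzero partition $\kappa$ is the triple $(d,r,s)$ with $d=|\kappa|$, $r=\kappa_1$ and $s=\kappa'_r$. Thus $\kappa-(1^s)$ is $\kappa$ with its last column removed.

**Algorithm 2.**
Input: $e_1(X),\dots,e_m(X)$.
Output: $v(\kappa)=P_\kappa(X)$ for all $|\kappa|\le k$.

1. Set $v(0)=1$, and $v(\kappa)=0$ for all other $\kappa$.
2. Go through the types $(d,r,s)$ in increasing lexicographic order, and perform Steps 3 and 4 for each.
3. For all $\kappa$ of this type at once, compute
$$z(\kappa)=\sum_\nu\bigl([P_\nu]\,e_sP_{\kappa-(1^s)}\bigr)v(\nu).$$
Use the transpose in Lemma 2, with $\mathcal S=\{\lambda: r-1\le\lambda_1\le r,\ d-s\le|\lambda|\le d\}$.
4. Set $v(\kappa)=e_s(X)\,v(\kappa-(1^s))-z(\kappa)$ for these $\kappa$.

**Theorem 2.** *For every $\beta>0$, all $\bar N$ values $C^\beta_\kappa(X)$ with $|\kappa|\le k$ can be computed in $O(m^3\bar N)$ operations.*

*Proof.* Let $\kappa$ have type $(d,r,s)$, and put $\mu=\kappa-(1^s)$, so that $\mu_1=r-1$. By (F1), each $P_\nu$ in $e_sP_\mu$ has $r-1\le\nu_1\le r$ and $\nu'_r\le s$. Equality $\nu'_r=s$ forces $\nu=\kappa$, and this term has coefficient one. Every other $\nu$ has an earlier type.

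By induction, $z(\kappa)=e_s(X)P_\mu(X)-P_\kappa(X)$, so Step 4 is correct. The set $\mathcal S$ in Step 3 is convex and contains all these $\mu$ and $\nu$. A given $\lambda$ belongs to it for at most $2m(m+1)$ types. Lemma 2 now gives the bound. ∎

## 3. Algorithm for change of basis in many variables

In this section, we pass between $\mathcal E_\kappa$ and $P_\kappa$ one column at a time. For $r\ge1$, let $\kappa^{[r]}$ consist of the first $r$ columns of $\kappa$, and define

$$
B^r_\kappa=P_{\kappa^{[r]}}\,\mathcal E_{\kappa-\kappa^{[r]}},\qquad \kappa\in\mathcal P^k_m .
$$

Since $P_{(1^s)}=e_s$ and $e_s\mathcal E_\tau=\mathcal E_{\tau+(1^s)}$, we have $B^1_\kappa=\mathcal E_\kappa$. Also $B^k_\kappa=P_\kappa$.

Let $W(r,j)$ be the span of the $P_\mu$ with $\mu_1\le r$ and $\mu'_r\ge j$. A linear combination of the $B^r_\kappa$ is the same thing as an expression

$$
\sum_\sigma G_\sigma\mathcal E_\sigma,\qquad G_\sigma\in W(r,\ell(\sigma))\text{ homogeneous of degree }k-|\sigma| .
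$$

Fix $r$. For $0\le s\le m$ and $\nu_1\le r+1$, define $\pi_sP_\nu=P_{\nu^{[r]}}$ if $\nu'_{r+1}=s$, and $\pi_sP_\nu=0$ otherwise. For $F\in W(r,s)$, (F1) gives

$$
\pi_s(e_sF)=F,\qquad \pi_{u}(e_sF)=0\quad(u>s). \tag{7}
$$

Indeed, at most $s$ boxes are added to column $r+1$, and all of them lie there only for $\nu=\mu+(1^s)$.

Let $f=\sum_\tau F_\tau\mathcal E_\tau$, with $F_\tau\in W(r+1,\ell(\tau))$, be a linear combination of the $B^{r+1}_\kappa$. For $s=m,m-1,\dots,0$, define

$$
R_{\tau,s}=\sum_{u>s}\pi_s(e_uF_{\tau,u}),\qquad F_{\tau,s}=\pi_sF_\tau-R_{\tau,s}. \tag{8}
$$

Among the pairs $(\tau,s)$ with $\tau+(1^s)=\sigma$, exactly one has $s\ge\ell(\tau)$, namely the pair with $s=\ell(\sigma)$. For this pair put $Y_\sigma=\pi_sF_\tau$. For all the other pairs, $\pi_sF_\tau=0$.

The $Y_\sigma$ simply list the given coefficients. The coefficient of $B^{r+1}_\kappa$ in $f$ is that of $P_{\kappa^{[r]}}$ in $Y_{\kappa-\kappa^{[r]}}$.

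**Lemma 3.** *If $\tau+(1^s)=\sigma$, then $F_{\tau,s}\in W(r,\ell(\sigma))$. Moreover, $f=\sum_\sigma G_\sigma\mathcal E_\sigma$, where*

$$
G_\sigma=\sum_{\tau+(1^s)=\sigma}F_{\tau,s}=Y_\sigma-\sum_{\tau+(1^s)=\sigma}R_{\tau,s}. \tag{9}
$$

*In particular, $\{B^r_\kappa\}$ is a basis for every $1\le r\le k$.*

*Proof.* We use downward induction on $s$. Every $P_\nu$ occurring in $F_\tau$, or in $e_uF_{\tau,u}$ with $u>s$, has $\nu_1\le r+1$ and $\nu'_r\ge\ell(\tau)$. If $\pi_sP_\nu\ne0$, then also $\nu'_r\ge\nu'_{r+1}=s$. Since $\ell(\sigma)=\max\{s,\ell(\tau)\}$, the first assertion follows.

By (7) and (8), every $\pi_s$ annihilates $F_\tau-\sum_ue_uF_{\tau,u}$. Hence this difference is zero. Multiplying by $\mathcal E_\tau$ and summing over $\tau$ proves (9).

Thus the span of the $B^r_\kappa$ contains that of the $B^{r+1}_\kappa$. Each family has $N$ members, and the family with $r=k$ is a basis. ∎

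The point of (9) is that it can be solved for either $G_\sigma$ or $Y_\sigma$. One algorithm therefore performs the conversion in both directions.

**Algorithm 3.**
Input: the coefficients of $f$ in one of the bases $\{B^r_\kappa\}$ and $\{B^{r+1}_\kappa\}$.
Output: its coefficients in the other.

1. Go through the partitions $\sigma$ of the form $\kappa-\kappa^{[r]}$, $\kappa\in\mathcal P^k_m$, in decreasing order of size, and perform Steps 2–4 for each.
2. For every pair with $\tau+(1^s)=\sigma$, read $R_{\tau,s}$ from the running sum of the products $e_uF_{\tau,u}$ already computed.
3. Obtain the unknown one of $G_\sigma$ and $Y_\sigma$ from (9).
4. For every such pair, obtain $F_{\tau,s}$ from (8). Compute $e_sF_{\tau,s}$ by Lemma 2 with
$$\mathcal S_{\tau,s}=\{\lambda:\ \lambda_1\le r+1,\ \ \lambda'_r\ge\ell(\tau),\ \ k-s\le|\lambda|+|\tau|\le k\}.$$

**Theorem 3.** *For every $\beta>0$, a homogeneous symmetric polynomial of degree $k$ can be converted between any two of the bases $C^\beta_\kappa$, $M_\kappa$, $\mathcal E_\kappa$ and $\mathcal T_\kappa$ in $O(km^4N)$ operations.*

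*Proof.* The sum $R_{\tau,s}$ involves only pairs $(\tau,u)$ with $u>s$, and these belong to partitions of larger size than $\sigma$. If such a partition is not listed in Step 1, then $F_{\tau,u}=0$ by Lemma 3 and its degree. Hence Step 2 uses only known quantities. The set $\mathcal S_{\tau,s}$ is convex and contains the partitions occurring in $F_{\tau,s}$ and in $e_sF_{\tau,s}$. Thus Algorithm 3 is correct, and it uses $O(m\sum_{\tau,s}|\mathcal S_{\tau,s}|)$ operations.

We next bound this sum. Let $\lambda\in\mathcal S_{\tau,s}$. The columns of $\lambda+\tau$ are those of $\lambda$ together with those of $\tau$. Because $\lambda'_r\ge\ell(\tau)$, the first $r$ of them are the first $r$ columns of $\lambda$. Therefore $(\lambda+\tau,\ \lambda'_{r+1},\ s)$ determines $(\lambda,\tau,s)$. Since $k-m\le|\lambda+\tau|\le k$,

$$
\sum_{\tau,s}|\mathcal S_{\tau,s}|\le(m+1)^3N .
$$

Running Algorithm 3 for $r=1,\dots,k-1$, in either order, converts between $\mathcal E_\kappa$ and $P_\kappa$ in $O(km^4N)$ operations. The case $\theta=0$ converts between $\mathcal E_\kappa$ and $M_\kappa$.

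It remains to treat $\mathcal T_\kappa$. Newton's identity is

$$
p_j=(-1)^{j-1}je_j+h_j,\qquad h_j=\sum_{i=1}^{j-1}(-1)^{i-1}e_ip_{j-i},
$$

where $h_j$ is a polynomial in $e_1,\dots,e_{j-1}$. We use it to exchange $e_j$ and $p_j$ in the system of generators $(e_1,\dots,e_j,p_{j+1},\dots,p_m)$. A homogeneous polynomial of degree at most $k$ has at most $N$ terms in any such system.

For a homogeneous $F$ of degree at most $k-j$, Newton's identities give $p_1F,\dots,p_{j-1}F$ and $h_jF$ successively in $O(j^2N)$ operations. Horner's rule performs the exchange, in either direction, with at most $k/j$ such multiplications. Summing over $j$ gives $O(km^2N)$. ∎

## 4. Algorithm for change of basis in few variables

For fixed $m$, the number $N$ has order $k^{m-1}$, so the factor $k$ in Theorem 3 is a power of $N$. In this section, we remove it.

We use the following standard results. Univariate polynomials of degree less than $n$ can be multiplied by a bilinear algorithm in $O(n\log^2n)$ operations. Evaluation at $n$ points and interpolation cost $O(n\log^3n)$. So does passing in either direction between $F$ and $F(h)$, when $h$ is nonconstant and $\deg F(h)<n$. See [6, Chapters 8–10]. Finally, if a linear straight-line program applies an $N\times N$ matrix in $L$ operations, then the reversed program applies its transpose in $O(L+N)$ operations [2, Chapter 13].

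Let $s_i$ exchange $x_i$ and $x_{i+1}$, and put $(\Phi f)(x)=x_mf(x_m,x_1,\dots,x_{m-1})$. For $\eta\in\mathbb Z^m$, put

$$
\bar\eta_i=\eta_i/\theta-\#\{j<i:\eta_j\ge\eta_i\}-\#\{j>i:\eta_j>\eta_i\}.
$$

The nonsymmetric Jack polynomials $E_\eta$, $\eta\in\mathbb Z_{\ge0}^m$, satisfy $E_0=1$ and

$$
\Phi E_\eta=E_{(\eta_2,\dots,\eta_m,\eta_1+1)},\qquad
E_\eta=\Bigl(s_i+\frac1{\bar\eta_i-\bar\eta_{i+1}}\Bigr)E_{s_i\eta}\quad(\eta_i>\eta_{i+1}); \tag{10}
$$

see [10, Corollary 4.2 and Proposition 4.3]. If $n_\kappa$ is the order of the stabilizer of $\kappa$ in $S_m$, then

$$
P_\kappa=\frac1{n_\kappa}\sum_{w\in S_m}wE_{(\kappa_m,\dots,\kappa_1)}; \tag{11}
$$

see [10, Lemma 2.3 and the proof of Theorem 4.8].

When $\eta_i>\eta_{i+1}$, the number $c=\bar\eta_i-\bar\eta_{i+1}$ is at least $1+1/\theta$. Hence $s_i+c^{-1}$ is defined and has the inverse $(s_i-c^{-1})/(1-c^{-2})$. Since $\Phi^m$ is multiplication by $x_1\cdots x_m$, the rule $E_{\eta+(1^m)}=x_1\cdots x_mE_\eta$ extends $E_\eta$ and (10) to all $\eta\in\mathbb Z^m$.

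Let $\mathcal A_L$ be the set of operators $\sum_{w\in S_m}a_w(x)w$, where the $a_w$ are homogeneous Laurent polynomials of a common degree with all exponents in $[-L,L]$.

**Lemma 4.**

*(i) We have $\mathcal A_L\mathcal A_{L'}\subseteq\mathcal A_{L+L'}$. Two elements of $\mathcal A_L$ can be multiplied in $m^{O(m)}L^{m-1}\log^2(2L)$ operations.*

*(ii) Let $\zeta$ be $\eta+\varepsilon_i$ or $\eta+\varepsilon_i-\varepsilon_m$. An operator $T\in\mathcal A_1$ with $TE_\eta=E_\zeta$ can be computed in $m^{O(m)}$ operations.*

*Proof.* (i) We have $(a\,w)(b\,v)=a\cdot(wb)\,wv$, so a product of operators needs $m!^2$ products of Laurent polynomials. By homogeneity we may set $x_m=1$ in each of them. Kronecker substitution then gives a univariate product of length at most $(4L+1)^{m-1}$.

(ii) To obtain $\eta+\varepsilon_i$, move the $i$th entry of $\eta$ to the front, apply $\Phi$, and move the last entry back to position $i$. Exchanges of equal entries are omitted, and each other exchange is performed by the operator in (10) or its inverse. The result has the form $A\Phi A'$, where $A$ and $A'$ are invertible elements of the group algebra of $S_m$. Its coefficients are linear forms in the $x_j$, and those of its inverse are linear forms in the $x_j^{-1}$.

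Passing from $\eta$ to $\eta-\varepsilon_m$ and then to $\eta+\varepsilon_i-\varepsilon_m$ therefore gives coefficients in the span of the $x_a/x_b$. In both cases $T$ is a product of $O(m)$ factors with at most two terms each. ∎

Let $K$ be the power of two with $k<K\le2k$. For $\gamma\in\mathbb Z^{m-1}$, write

$$
E[\gamma]=E_{(\gamma_1,\dots,\gamma_{m-1},\,k-\gamma_1-\dots-\gamma_{m-1})}.
$$

For $L=1,2,4,\dots,K$, let $\Gamma_L=\{0,L,2L,\dots,K-L\}^{m-1}$.

**Algorithm 4.**
Input: $f=\sum_{\kappa\in\mathcal P^k_m}c_\kappa P_\kappa$.
Output: the monomial expansion of $f$.

1. For $\gamma\in\Gamma_1$, set $S^1_\gamma=c_\kappa/n_\kappa$ if $\gamma=(\kappa_m,\dots,\kappa_2)$ with $\kappa\in\mathcal P^k_m$, and $S^1_\gamma=0$ otherwise. For $i<m$, compute $T^1_{\gamma,i}\in\mathcal A_1$ taking $E[\gamma]$ to $E[\gamma+\varepsilon_i]$.
2. For $L=1,2,4,\dots,K/2$ and $\gamma\in\Gamma_{2L}$, set
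$$T^{2L}_{\gamma,i}=T^L_{\gamma+L\varepsilon_i,\,i}\,T^L_{\gamma,i},\qquad
S^{2L}_\gamma=\sum_{a\in\{0,1\}^{m-1}}S^L_{\gamma+La}\,V^L_{\gamma,a}.$$
Here $V^L_{\gamma,a}$ is the product of the operators $T^L$ along an increasing lattice path from $\gamma$ to $\gamma+La$.
3. Compute $E[0]=E_{(0,\dots,0,k)}$. To do so, multiply the $k$ operators taking $E_{j\varepsilon_m}$ to $E_{(j+1)\varepsilon_m}$ in a balanced binary tree, and apply the product to $1$.
4. Return $\sum_{w\in S_m}w\bigl(S^K_0E[0]\bigr)$.

**Lemma 5.** *Algorithm 4 is correct and uses $m^{O(m)}k^{m-1}\log^3k$ operations. The inverse conversion can be performed within the same bound.*

*Proof.* Induction on $L$ shows that $T^L_{\gamma,i}\in\mathcal A_L$ and $S^L_\gamma\in\mathcal A_{mL}$, that their coefficients have degree zero, and that

$$
T^L_{\gamma,i}E[\gamma]=E[\gamma+L\varepsilon_i],\qquad
S^L_\gamma E[\gamma]=\sum_{b\in\{0,\dots,L-1\}^{m-1}}S^1_{\gamma+b}\,E[\gamma+b].
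$$

The case $L=K$, together with (11), proves correctness.

At level $L$ there are at most $(K/L)^{m-1}$ points $\gamma$, and each needs $O(m2^m)$ products in $\mathcal A_{mL}$. By Lemma 4, the level costs $m^{O(m)}K^{m-1}\log^2k$. There are $O(\log k)$ levels. A level of the tree in Step 3 has $O(K/L)$ products in $\mathcal A_L$, so it satisfies the same bound because $m\ge2$. So does Step 4.

Let $J$ be the matrix applied by Algorithm 4. The operators $T^L$, $V^L$ and the polynomial $E[0]$ depend only on $\theta$. Once they are computed, the algorithm is a linear straight-line program in the $c_\kappa$. Hence $J^\top$ can be applied within the same bound.

Let $\mathbb E$ denote expectation on the torus $|x_1|=\dots=|x_m|=1$ with density proportional to $\prod_{i<j}|x_i-x_j|^{2\theta}$. The $P_\kappa$ are orthogonal for $\langle f,g\rangle=\mathbb E[f(x)g(x^{-1})]$ [13, Chapter VI, (10.36)]. Let $G$ be the Gram matrix of the $M_\kappa$. Then $\Omega=J^\top GJ$ is diagonal with positive diagonal entries, and

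$$
J^{-1}=\Omega^{-1}J^\top G .
$$

The diagonal of $\Omega$ is obtained by applying $J^\top GJ$ to the vector of ones. It therefore suffices to apply $G$ quickly.

Put $\omega(\nu)=\mathbb E[x^\nu]$ and $Z(x)=\sum\omega(\nu)x^{-\nu}$, where the sum is over $\nu\in\mathbb Z^m$ with $\sum\nu_i=0$ and $\max|\nu_i|\le k$. The Appendix computes these moments in $O(m^2(2k+1)^{m-1})$ operations. For $f$ symmetric and homogeneous of degree $k$, the number $\langle f,M_\kappa\rangle$ is $m!/n_\kappa$ times the coefficient of $x^\kappa$ in $fZ$. Thus $G$ is applied by one product of homogeneous Laurent polynomials. ∎

**Theorem 4.** *For every $\beta>0$, each conversion in Theorem 3, and the product in Theorem 1, can be performed in $m^{O(m)}k^{m-1}\log^3k$ operations.*

*Proof.* The proof of Lemma 5 applies to every degree at most $k$, with the same $K$. For the product, we convert both factors to monomials, multiply them and convert back. It remains to pass among $M_\kappa$, $\mathcal E_\kappa$ and $\mathcal T_\kappa$.

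We first describe how to replace one generator. Let $u_1,\dots,u_{m-1},z$ be algebraically independent homogeneous polynomials of positive degree. Let $h(u,z)$ be homogeneous, of positive degree in $z$, with constant leading coefficient in $z$. Suppose that $f=F(u,h)$ is homogeneous of degree $k$. We wish to pass between its expansions in $(u,z)$ and in $(u,h)$.

Set $u_1=1$, which loses nothing by homogeneity, and evaluate $u_2,\dots,u_{m-1}$ on the grid $\{0,\dots,k\}^{m-2}$, one variable at a time. At each grid point, perform the univariate conversion between $F$ and $F(h)$, which has degree at most $k$. Then interpolate. If $h$ can be specialized at a grid point in $O(m^2)$ operations, the total cost is $O(m^2(k+1)^{m-1}\log^3k)$.

Let $e^{(j)}_i$ be the elementary symmetric functions of $x_1,\dots,x_j$. Consider the systems

$$
(e^{(j)}_1,\dots,e^{(j)}_j,x_{j+1},\dots,x_m),\qquad j=1,\dots,m.
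$$

To pass from $j-1$ to $j$, first replace $e^{(j-1)}_i$ by $e^{(j)}_i=e^{(j-1)}_i+x_je^{(j-1)}_{i-1}$ for $i=j-1,\dots,1$. Then replace $x_j$ by

$$
e^{(j)}_j=\sum_{i=0}^{j-1}(-1)^{j-1-i}e^{(j)}_ix_j^{\,j-i}.
$$

This leads from $(x_1,\dots,x_m)$ to $(e_1,\dots,e_m)$. Finally, replace $e_j$ by $p_j$ for $j=m,\dots,1$, using Newton's identities. A symmetric polynomial belongs to the ring generated by each of these systems. There are $O(m^2)$ replacements, all of the kind described above. ∎

## 5. Almost linear bound and its applications

We now combine the two algorithms.

**Theorem 5.** *Let $\beta>0$, $2\le m\le k$ and $N=|\mathcal P^k_m|$. Consider the following tasks.*

1. *Given the Jack expansions of two homogeneous symmetric polynomials whose degrees sum to $k$, find the Jack expansion of their product. In particular, find all $g^\delta_{\kappa,\tau}$ in (1) for given $\kappa$ and $\tau$.*
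2. *Convert a homogeneous symmetric polynomial of degree $k$ between any two of the bases $C^\beta_\kappa$, $M_\kappa$, $\mathcal E_\kappa$ and $\mathcal T_\kappa$.*

*There is an absolute constant $c$ such that each task can be performed in*

$$
O\bigl(N\min\{km^4,\ m^{cm}\log^3k\}\bigr) \tag{12}
$$

*operations. As $N\to\infty$, this is at most $N\exp\{O(\sqrt{\log N\log\log N})\}$, uniformly in $\beta$, $k$ and $m$.*

*Proof.* Sorting the weak compositions of $k$ into $j$ parts gives

$$
N\ge\frac1{j!}\binom{k+j-1}{j-1}\ge k^{j-1}j^{-2j}\qquad(2\le j\le m). \tag{13}
$$

Theorems 1, 3 and 4, together with (13) for $j=m$, prove (12).

Put $L=\log N$ and $j=\lceil\sqrt{L/\log L}\,\rceil$, so that $j\ge2$ for large $N$.

If $m<j$, then $m\log m\le\sqrt{L\log L}$. The case of two parts in (13) gives $\log k=O(L)$. Hence the second term in the minimum is $\exp\{O(\sqrt{L\log L})\}$.

If $m\ge j$, then (13) gives

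$$
\log k\le\frac{L+2j\log j}{j-1}=O\bigl(\sqrt{L\log L}\bigr).
$$

Since $km^4\le k^5$, the first term satisfies the required bound. ∎

For fixed $m$, the bound (12) is $O(N\log^3N)$, with a constant depending on $m$. It is also $N$ times a power of $\log N$ when $m\ge k^\epsilon$ for a fixed $\epsilon>0$, because $\log N\ge\log|\mathcal P^m_m|$ and the latter has order $\sqrt m$.

**Corollary 1.** *Let $p(k)$ be the number of partitions of $k$. The character table of $S_k$, or its inverse, can be applied to a vector in $O(k^5p(k))$ operations. The tensor product of two representations, given by their irreducible multiplicities, can be decomposed within the same bound.*

*Proof.* Take $\beta=2$ and $m=k$. Then the $P_\lambda$ are the Schur polynomials, and the $\mathcal T_\kappa$ run through all products $p_\mu$ of power sums of degree $k$. Frobenius' formula $p_\mu=\sum_\lambda\chi^\lambda(\mu)P_\lambda$ identifies the character table with a transition matrix in Theorem 3. For a tensor product, pass to the power-sum basis, multiply the character values pointwise, and convert back. ∎

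Let $(a)_\kappa=\prod_i(a-(i-1)\theta)_{\kappa_i}$ be the generalized Pochhammer symbol.

**Corollary 2.** *Suppose that no denominator vanishes. The truncated hypergeometric function of two matrix arguments*

$$
\sum_{|\kappa|\le k}\frac{(a_1)_\kappa\cdots(a_p)_\kappa}{(b_1)_\kappa\cdots(b_q)_\kappa}\,
\frac{C^\beta_\kappa(X)\,C^\beta_\kappa(Y)}{|\kappa|!\;C^\beta_\kappa(I_m)}
$$

*can be computed from the eigenvalues of $X$ and $Y$ in $O((m^3+p+q)\bar N)$ operations.*

*Proof.* Apply Theorem 2 to $X$, $Y$ and $I_m$. Each Pochhammer symbol changes by one linear factor when a box is added. ∎

The case $Y=I_m$ is the function of one matrix argument, for which the bound in [11, Section 5] is $O(m\bar N^2)$.

**Corollary 3.** *Two series in Jack polynomials can be multiplied up to degree $k$ in $\bar N^{1+o(1)}$ operations.*

*Proof.* Applying Theorem 1 to every pair of homogeneous components costs $O(k^2m^2\bar N)$. Alternatively, convert all components to monomials, perform one dense multiplication in $m$ variables, and convert back. This costs $m^{O(m)}k^m\log^3k$, and $\bar N\ge\binom{k+m}m/m!\ge k^m/m!^2$. The smaller of the two costs is $\bar N\cdot N^{o(1)}$, by the proof of Theorem 5. ∎

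Corollary 3 applies to the sphericity test. Let $\ell_1>\dots>\ell_n$ be the nonzero eigenvalues of a $D\times D$ singular beta-Wishart matrix with $n$ degrees of freedom, where $3\le n<D$, $\beta\in\{1,2,4\}$, and the covariance matrix is $\sigma^2I_D$. Put $m=n-1$, and define $z_\delta$ by

$$
\sum_\delta z_\delta C^\beta_\delta
=\Bigl(\sum_\kappa\frac{(Dn\theta)_{|\kappa|}}{n^{|\kappa|}\,|\kappa|!}\,C^\beta_\kappa\Bigr)
\Bigl(\sum_\tau\frac{((n-D-1)\theta+1)_\tau}{|\tau|!}\,C^\beta_\tau\Bigr).
$$

The distribution function of Shimizu and Hashiguchi [18, Corollary 2] can then be written as

$$
\Pr(1-\ell_n/\ell_1\le x)=C_0\sum_\delta z_\delta\,
\frac{(n\theta+1)_\delta\;C^\beta_\delta(I_m)}{(2m\theta+2)_\delta}\;x^{m(n\theta+1)+|\delta|},
$$

where $C_0$ is their normalizing constant multiplied by $\Gamma(Dn\theta)$. By Corollary 3 and Theorem 2, all terms of this sum with $|\delta|\le k$ are obtained in $\bar N^{1+o(1)}$ operations, without forming any individual $g^\delta_{\kappa,\tau}$.

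All these bounds count exact arithmetic operations. Unlike the algorithms for Schur polynomials in [3], the present algorithms use subtraction, and we make no claim about rounding errors. We do not know whether the factor $N^{o(1)}$ in Theorem 5 can be replaced by a fixed power of $\log N$ for all $m$ simultaneously.

## Appendix. Recurrence relation of the moments $\omega(\nu)$

We compute $\omega(\nu)=\mathbb E[x^\nu]$ for $\sum\nu_i=0$ and $\max|\nu_i|\le k$. The function $\omega$ is symmetric, and $\omega(0)=1$. Since $\theta>0$, the density is absolutely continuous in each angle. Integration by parts in the $i$th angle gives

$$
\nu_i\,\omega(\nu)+\theta\sum_{j\ne i}\mathbb E\Bigl[\frac{x_i+x_j}{x_i-x_j}\,x^\nu\Bigr]=0,
$$

where each expectation converges absolutely.

Let $d=\nu_i-\nu_j\ge0$. By symmetry, $x^\nu$ in the $j$th expectation may be replaced by half the difference between $x^\nu$ and its image under the exchange of $x_i$ and $x_j$. The expectation is therefore zero if $d=0$. If $d\ge1$, summing the finite geometric series shows that it equals $\omega(\nu)+v_{ij}(\nu)$, where

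$$
v_{ij}(\nu)=\sum_{0<r<d}\omega(\nu-r\varepsilon_i+r\varepsilon_j).
$$

For $\nu\ne0$, choose $i$ with $\nu_i$ maximal, so that $\nu_i>0$. We obtain

$$
\omega(\nu)=-\frac{\theta\sum_{j\ne i}v_{ij}(\nu)}{\nu_i+\theta\,\#\{j:\nu_j<\nu_i\}}. \tag{14}
$$

For any pair with $d=\nu_i-\nu_j\ge0$, put $\tilde\nu=\nu-\varepsilon_i+\varepsilon_j$. The terms $r=1$ and $r=d-1$ of $v_{ij}(\nu)$ are equal by symmetry. Hence

$$
v_{ij}(\nu)=
\begin{cases}
0,& d\le1,\\
\omega(\tilde\nu),& d=2,\\
2\,\omega(\tilde\nu)+v_{ij}(\tilde\nu),& d\ge3.
\end{cases} \tag{15}
$$

For $d\ge2$, the vector $\tilde\nu$ lies in the same range as $\nu$ and has smaller Euclidean norm. We process the vectors in increasing order of norm, using (15) for all pairs and then (14). Each of the at most $(2k+1)^{m-1}$ vectors needs $O(m^2)$ operations.
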